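# NEARLY OPTIMAL SELF-CONCORDANT BARRIERS FOR NONNEGATIVE POLYNOMIALS ON THE SQUARE AND THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit homogeneous self-concordant barrier for the cone of polynomials of degree at most $d$ in each of two variables that are nonnegative on a square. Its parameter is $O(d^2\ln^4 d)$, while no barrier for this cone has parameter below $(d+1)^2/4$. At a polynomial $p$ with rational coefficients, the value, gradient and Hessian can be computed deterministically in time polynomial in $d$, the input length, $|\ln\min p|$ and the number of required digits. Bounds of the same order hold for nonnegative ternary forms, and for polynomials on any fixed surface covered by finitely many rational patches, such as a polygon, the disc, the sphere or the torus.

**Key words.** interior-point algorithms, nonnegative polynomials, Lewis ellipsoids, mixed norms

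**AMS subject classifications.** 90C51, 90C34, 90C23

## 1. Introduction

An interior-point algorithm for a conic problem needs a self-concordant barrier that can be evaluated. Its number of steps is governed by the square root of the barrier parameter. Every closed pointed convex cone $K\subset\mathbf R^n$ with nonempty interior has a barrier with parameter $O(n)$, namely the logarithm of its characteristic function [8, 4, 1]:

$$\Phi_K(p)=\ln\int_{K^*}e^{-\langle c,p\rangle}\,dc. \tag{1.1}$$

This integral is $n$-dimensional. General methods approximate it by random sampling, at a cost polynomial in the inverse accuracy (see the discussion in [5]). Faybusovich [3] showed that for cones generated by Chebyshev systems it reduces to a Pfaffian of one-dimensional integrals. This gives computable barriers with parameter $O(n)$ for nonnegativity constraints in one variable, without using sums of squares.

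In two variables the classical routes are closed. There are no Chebyshev systems of two or more continuous functions on a square [7]. The cone of nonnegative ternary forms of even degree at least six has no semidefinite representation [10, Corollary 4.25]. Nie [9] asked for a good barrier for cones of nonnegative polynomials, and proved that for forms of even degree above two it cannot be minus the logarithm of a polynomial. One can replace the square by a grid and use the barriers of Lee and Sidford [5] or Song and Zhang [11]. This changes the cone, however, and the bounds on the parameter grow as the grid is refined.

In this paper we obtain a computable barrier for the exact cone on the square, with a parameter that is optimal up to a factor $O(\ln^4 d)$. Its main term is

$$F_0(p)=\min_{A}\left\{\int_0^1\Big(\int_0^1\Big(\frac{|Av(x,t)|}{p(x,t)^r}\Big)^{1/4}dx\Big)^{4}dt-\ln|\det A|\right\}. \tag{1.2}$$

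Here $r=8+\lceil\ln d\rceil$, $v$ is the vector of monomials of degree at most $rd$ in each variable, and $A$ runs over invertible matrices. The remaining terms are Faybusovich's barriers on the four edges.

The minimizer in (1.2) is an ellipsoid of the kind introduced by Lewis [6] and used for barriers in [5]. Our differentiation of the minimum along exponential curves is the same in principle as in [11]. Those papers use a large exponent depending on the number or size of the constraints, which is not available for a continuum of constraints. The new ingredients here are the mixed norm in (1.2), an estimate for bounded rational functions in this norm (Proposition 1), and a multiplication argument that turns this estimate into a lower bound for the Hessian (Proposition 2). We do not treat three or more variables.

## 2. Cones of nonnegative polynomials

We first fix the terminology and collect the known facts that will be needed.

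DEFINITION 1. *A smooth convex function $F$ on $int(K)$ is a homogeneous self-concordant barrier with parameter $\nu$ if it tends to $+\infty$ at the boundary of $K$ and, for all $p\in int(K)$, $s>0$ and $h$,*

$$F(sp)=F(p)-\nu\ln s,\qquad |F'''(p)[h,h,h]|\le 2F''(p)[h,h]^{3/2}.$$

We use four facts from [8, Chapter 2]. Parameters add when barriers are added. A barrier may be composed with a linear map whose image meets $int(K)$. If $F''(p)[h,h]<1$, then $p\pm h\in int(K)$. Every self-concordant barrier for $\mathbf R^m_+$ has parameter at least $m$.

Let $Q=[0,1]^2$, let $V_d$ be the space of real polynomials of degree at most $d$ in each of $x,t$, and put

$$K_d=\{p\in V_d: p\ge0 \text{ on } Q\}.$$

Its interior consists of the polynomials that are strictly positive on $Q$. Throughout, $d\ge2$, and $C,c$ denote positive absolute constants that may change from line to line. Other cones reduce to $K_d$ as follows.

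DEFINITION 2. *A set $X\subset\mathbf R^k$ is covered by $m$ rational patches of degree $e\ge 1$ if $X=\bigcup_{i=1}^m\pi_i(Q)$, where $\pi_i=(a_{i1},\dots,a_{ik})/b_i$, with $a_{ij},b_i\in V_e$ and $b_i>0$ on $Q$.*

Let $K_d(X)$ be the cone of nonnegative functions on $X$ that are restrictions of polynomials of total degree at most $d$. Then $P\in K_d(X)$ if and only if $b_i^d\,(P\circ\pi_i)\in K_{ed}$ for all $i$.

EXAMPLE 1. *The map $(x,(1-x)t)$ covers a triangle, so every polygon satisfies Definition 2. The map $(1-s^2,2s)/(1+s^2)$, $s=2x-1$, covers a half-circle. Hence the disc, the sphere and the torus $\mathbf S^1\times\mathbf S^1$ satisfy it too. The torus gives the nonnegative trigonometric polynomials in two variables.*

EXAMPLE 2. *A ternary form $P$ of even degree $d$ is nonnegative if and only if $P(1,2x-1,2t-1)$, $P(2x-1,1,2t-1)$ and $P(2x-1,2t-1,1)$ belong to $K_d$. Dehomogenizing, we get the cone of polynomials of total degree at most $d$ that are nonnegative on the plane.*

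THEOREM 1. *For the cone of polynomials of degree at most $d$ that are nonnegative on $[0,1]$, the function (1.1) is a homogeneous self-concordant barrier $\Phi$ with parameter $d+1$. Put $b_{ij}=(j-i)\int_0^1 s^{i+j-1}p(s)^{-2}ds$ for $i\ne j$, and $b_{ii}=0$. Then*

$$e^{\Phi(p)}=|Pf(b_{ij})_{i,j=0}^d|\ \ (d\text{ odd}),\qquad e^{\Phi(p)}=|Pf(b_{ij})_{i,j=1}^d|/p(0)\ \ (d\text{ even}).$$

The formulas are Theorems 4 and 5 of [3]. For the barrier property see [4], and for the constant 2 see [1].

LEMMA 1. *Every self-concordant barrier for $K_d$ has parameter at least $(d+1)^2/4$. For the cone of Example 2, and for $K_d(X)$ with $X$ as in Definition 2 and $\dim X=2$, the parameter is at least $d^2/8$.*

Proof. In the corresponding space of degree $\lfloor d/2\rfloor$, choose a basis $g_1,\dots,g_m$ and points $z_j$ with $g_i(z_j)=\delta_{ij}$. Then $\sum c_ig_i^2\ge0$ if and only if all $c_i\ge0$, and $\sum g_i^2$ is an interior point. Thus the cone has $\mathbf R^m_+$ as a section through its interior, and $\nu\ge m$. In the first case $m=(\lfloor d/2\rfloor+1)^2$. In the other cases $m\ge\binom{\lfloor d/2\rfloor+2}{2}$. ∎

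## 3. Bounded rational functions

Fix $p\in int(K_d)$ and put $\mathcal R_m=\{g/p^m:g\in V_{md}\}$. We have $\mathcal R_m\subset\mathcal R_{m+1}$ and $\mathcal R_k\mathcal R_m\subset\mathcal R_{k+m}$, and both partial derivatives map $\mathcal R_m$ into $\mathcal R_{m+1}$. For a function $G$ on $Q$ let

$$\mathcal N(G)=\int_0^1\Big(\int_0^1|G(x,t)|^{1/4}dx\Big)^4dt .$$

A function $f\in\mathcal R_1$ may be large only on a curved region of arbitrarily small area. We will find $G\in\mathcal R_8$ for which this region still carries a fraction $d^{-C}$ of $\mathcal N(G)$. This requires two facts in one variable.

LEMMA 2. *If $g$ is a polynomial of degree at most $m$, $m\ge1$, and $T$ is a compact interval, then*

$$|T|^4\max_T|g|\le 512\,m^8\Big(\int_T|g|^{1/4}dx\Big)^4 .$$

Proof. Markov's inequality gives $|g'|\le 2m^2\max_T|g|/|T|$ on $T$. Hence $|g|\ge\frac12\max_T|g|$ on a subinterval of length $|T|/(4m^2)$. ∎

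LEMMA 3. *Let $f$ and $\varphi\not\equiv0$ be quotients of real polynomials of degree at most $m$, and let $|f|\le1$ on $[0,1]$. Then*

$$\int_0^1|f'|\,dx\le2m,\qquad \int_0^1|\varphi'/\varphi|^{2/3}|f'|^{1/3}dx\le Cm^3 .$$

Proof. We may assume that $f$ is not constant. It takes each value at most $m$ times, which gives the first bound. Next, $|\varphi'/\varphi|^{2/3}\le\sum|x-\mathrm{Re}\,z|^{-2/3}$, where $z$ runs over the at most $2m$ zeros and poles of $\varphi$, with multiplicity. So it suffices to prove, for every real $a$, that

$$\int_0^1|x-a|^{-2/3}|f'|^{1/3}dx\le Cm^2 .$$

By symmetry we consider only the part $x>a$. Put $x=a+e^\xi$ and $q(z)=(z-a)f'(z)$. This part equals $\int_T|q|^{1/3}d\xi$ for some interval $T$, and $\int_T|q|\,d\xi\le2m$.

Let $z_i$ be the zeros and poles of $f'$ other than $a$. There are at most $4m$ of them, with multiplicity. Let $E$ be the set of $\xi$ within distance $\ln(100m)$ of some $\ln|z_i-a|$. By Hölder's inequality, $E\cap T$ contributes at most $|E|^{2/3}(2m)^{1/3}\le Cm^2$.

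Let $J$ be one of the at most $4m+1$ components of $\mathbf R\setminus E$. On the complex annulus $\ln|z-a|\in J$, each factor $z-z_i$ equals $z-a$ or $a-z_i$ up to a relative error $1/(100m)$. Hence, on this annulus,

$$q(z)=b(z-a)^k(1+\theta(z)),\qquad |\theta|<1/2,\quad b\ne0,\quad k\in\mathbf Z .$$

The mean of $q$ over a circle about $a$ in the annulus is zero, because $\oint f'dz=0$. Therefore $k\ne0$. For $|k|\ge1$, direct integration gives $(\int e^{k\xi/3}d\xi)^3\le27\int e^{k\xi}d\xi$ on every interval. Thus $J\cap T$ contributes at most $C(\int_T|q|\,d\xi)^{1/3}\le Cm^{1/3}$. Summing over $J$ completes the proof. ∎

The next Proposition is the central step. Its constants do not depend on the distance from $p$ to the boundary of $K_d$.

PROPOSITION 1. *Let $f\in\mathcal R_1$ satisfy $|f|\le1$ on $Q$, $\max_Qf=1$ and $f<1/2$ on $\partial Q$. Then there is $G\in\mathcal R_8$ with*

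$$\mathcal N(G)\le d^{C},\qquad \mathcal N(1_{\{f\ge1/2\}}G)\ge d^{-C}.$$

Proof. The hypotheses imply $f_x\not\equiv0$. Write $\{a,b\}=a_xb_t-a_tb_x$. Let $D=\partial_t-(f_t/f_x)\partial_x$ be differentiation along the level curves of $f$, so that $\{f,b\}=f_xDb$. For each of the two functions $\varphi=p$ and $\varphi=f_x$, put

$$Y_\varphi=\frac{\varphi_x}{\varphi f_x},\qquad G_\varphi=f_x^4\,DY_\varphi .$$

With $\ell=p_x/p\in\mathcal R_1$ we have

$$G_p=f_x^2\{f,\ell\}-\ell f_x\{f,f_x\},\qquad G_{f_x}=f_x\{f,f_{xx}\}-2f_{xx}\{f,f_x\}.$$

Hence both functions belong to $\mathcal R_8$. Under substitutions $(x,t)\mapsto(a(t)x+b(t),c(t))$ they transform as coefficients of $dx^4dt$, which explains the choice of $\mathcal N$. We show that both satisfy the upper bound and that one satisfies the lower bound.

*The upper bound.* Fix $t$ with $f_x(\cdot,t)\not\equiv0$; this excludes finitely many values. Put $d\mu=|f_x|dx$ and $Y=Y_\varphi$. Lemma 3 with $m=2d$ gives

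$$\int_0^1(1+Y^2)^{1/3}d\mu\le Cd^3. \tag{3.1}$$

By Hölder's inequality,

$$\Big(\int_0^1|G_\varphi|^{1/4}dx\Big)^4=\Big(\int_0^1|DY|^{1/4}d\mu\Big)^4\le Cd^9\int_0^1\frac{|DY|}{1+Y^2}\,d\mu=Cd^9\int_0^1\frac{|\{f,Y\}|}{1+Y^2}\,dx .$$

Now $\{f,Y\}$ is the Jacobian of the map $(f,Y)$, defined where $f_x\ne0$. By Bézout's theorem, each point has at most $Cd^2$ preimages with nonzero Jacobian. Integrating in $t$ and changing variables, we get

$$\mathcal N(G_\varphi)\le Cd^{11}\int_{-1}^1dy\int_{\mathbf R}\frac{dY}{1+Y^2}\le d^C .$$

*The lower bound.* Choose $t_0$ such that $f(\cdot,t_0)$ attains the value 1. On this line $\mu\{f>1/2\}\ge1/2$. By (3.1) there is $M=d^C$ with $\mu\{|Y_\varphi|>M\}\le1/8$ for both $\varphi$. Thus the set

$$\{x: f>1/2,\ f_x\ne0,\ |Y_p|\le M,\ |Y_{f_x}|\le M\}$$

has $\mu$-measure at least $1/4$. It has at most $Cd$ components. Hence it contains a compact interval which $f$ maps bijectively onto an interval $J\subset(1/2,1]$ of length $\eta$, where $d^{-C}\le\eta\le1/M$.

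We continue this interval along the level curves. The implicit function theorem gives a smooth solution $x=\chi(y,t)$ of $f(x,t)=y$, with $f_x\ne0$, for $y\in J$ and $t$ in a maximal interval $[t_0,t_1)$. All points $(\chi,t)$ and their limits lie in the interior of $Q$, since $y>1/2$. Put $T(t)=\chi(J,t)$ and

$$m_\varphi(t)=\int_J|Y_\varphi(\chi(y,t),t)|\,dy=\int_{T(t)}|\varphi_x/\varphi|\,dx .$$

This is the variation of $\ln|\varphi|$ on $T(t)$, and $m_\varphi(t_0)\le1$. As long as both $m_\varphi(t)\le2$, we have

$$\max_{T(t)}p\le e^2\min_{T(t)}p,\qquad |T(t)|\min_{T(t)}|f_x|\ge e^{-2}\eta . \tag{3.2}$$

Suppose that both $m_\varphi$ stay below 2 on $[t_0,t_1)$. Since $|T(t)|\le1$, the derivatives $\chi_y=1/f_x$ and $\chi_t=-f_t/f_x$ are then bounded. So $\chi$ extends to $t_1$ with $f_x\ne0$, and hence beyond $t_1$. This contradicts maximality.

Therefore there is a first time $t_2<t_1$ at which one of the $m_\varphi$ equals 2. For this $\varphi$,

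$$\int_{t_0}^{t_2}\int_J|DY_\varphi(\chi(y,t),t)|\,dy\,dt\ge m_\varphi(t_2)-m_\varphi(t_0)\ge1. \tag{3.3}$$

For $t\in[t_0,t_2]$, apply Lemma 2 to the polynomial $p^8G_\varphi$ on $T=T(t)$. Together with (3.2) this gives

$$\Big(\int_T|G_\varphi|^{1/4}dx\Big)^4\ge cd^{-8}|T|^4\max_T|G_\varphi|\ge cd^{-8}\eta^4\max_T|DY_\varphi|\ge cd^{-8}\eta^3\int_J|DY_\varphi|\,dy .$$

Since $f>1/2$ on $T(t)$, integration in $t$ and (3.3) give the lower bound. ∎

## 4. Calculation of barriers

Let $r$ and $v$ be as in (1.2). The vector $v$ has $N=(rd+1)^2$ components and never vanishes. For $p\in int(K_d)$ and an invertible matrix $A$, put

$$R=\frac{|Av|}{p^r},\qquad u=\frac{Av}{|Av|},\qquad \Psi(p,A)=\mathcal N(R)-\ln|\det A| .$$

Thus $F_0(p)=\min_A\Psi(p,A)$. The minimum is attained, because $\mathcal N(R)$ is continuous, homogeneous of degree one in $A$, and positive for $A\neq0$. Define a measure on $Q$ and a positive definite matrix by

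$$d\sigma=R(x,t)^{1/4}\Big(\int_0^1R(x',t)^{1/4}dx'\Big)^3dx\,dt,\qquad \Gamma=\int_Q uu^Td\sigma .$$

Then $\mathrm{tr}\,\Gamma=\sigma(Q)=\mathcal N(R)$. We write $\|\cdot\|$ for the Frobenius norm of a matrix and for the maximum norm of a function on $Q$.

LEMMA 4. *Let $h\in V_d$, let $S$ be a symmetric matrix, and put $\psi(\tau)=\Psi(p+\tau h,e^{\tau S}A)$. Write $f=h/p$, $\alpha=\langle Su,u\rangle$ and $\beta=|Su|^2-\alpha^2$. Then, at $\tau=0$,*

$$\psi'=\mathrm{tr}\,S(\Gamma-I)-r\int f\,d\sigma, \tag{4.1}$$

$$\psi''\ge\int\big(\tfrac14(\alpha-rf)^2+2\beta+rf^2\big)d\sigma, \tag{4.2}$$

$$|\psi'''|\le(7\|S\|+4r\|f\|)\,\psi''. \tag{4.3}$$

Proof. Put $\lambda=\ln|e^{\tau S}u|-r\ln(1+\tau f)$. On $[0,1]^5$ let

$$\bar\lambda=\frac14\sum_{i=1}^4\lambda(x_i,t),\qquad d\omega=\prod_{i=1}^4R(x_i,t)^{1/4}\,dx_1\cdots dx_4\,dt .$$

Then $\psi=\int e^{\bar\lambda}d\omega-\tau\,\mathrm{tr}\,S-\ln|\det A|$, and the image of $\omega$ under each projection $(x_i,t)$ is $\sigma$. At $\tau=0$,

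$$\lambda'=\alpha-rf,\qquad \lambda''=2\beta+rf^2,\qquad \lambda'''=4\langle(S-\alpha I)^3u,u\rangle-2rf^3 .$$

This gives (4.1). Next,

$$\psi''=\int\big((\bar\lambda')^2+\bar\lambda''\big)d\omega . \tag{4.4}$$

The mixed terms of $(\bar\lambda')^2$ have nonnegative integrals, since for fixed $t$ the measure $\omega$ is a product of four equal factors. Dropping them gives (4.2). Finally,

$$\psi'''=\int\big((\bar\lambda')^3+3\bar\lambda'\bar\lambda''+\bar\lambda'''\big)d\omega .$$

We have $|\lambda'|\le\|S\|+r\|f\|$ and $|\lambda'''|\le(4\|S\|+2\|f\|)\lambda''$, and (4.3) follows. ∎

For $h=0$, inequality (4.2) gives

$$\psi''\ge\tfrac14\,\mathrm{tr}\,S^2\Gamma. \tag{4.5}$$

Every invertible matrix has the form $Oe^SA$ with $O$ orthogonal, and $\Psi$ does not depend on $O$. Hence the minimizer is unique up to $O$, and it is characterized by $\Gamma=I$. In the rest of this section $A$ is this minimizer, so that $\sigma(Q)=N$.

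By (4.5) and the implicit function theorem, $F_0$ is smooth and the minimizer at $p+\tau h$ is $e^{S(\tau)}A$, where $S(\tau)=\tau S+O(\tau^2)$. For this $S$, stationarity at $S(\tau)$ gives $\psi(\tau)-F_0(p+\tau h)=O(\tau^4)$. So the first three derivatives of $F_0$ in the direction $h$ are those of $\psi$. Since

$$|Su|^2\le2(\alpha-rf)^2+2r^2f^2+\beta,\qquad \int|Su|^2d\sigma=\|S\|^2,$$

inequality (4.2) yields $\|S\|^2\le2rF_0''$. Here and below the argument $h$ is omitted. We conclude that

$$F_0''\ge r\int f^2d\sigma,\qquad |F_0'''|\le\Big(7\sqrt{2rF_0''}+4r\|f\|\Big)F_0''. \tag{4.6}$$

It remains to bound $\|f\|$ in terms of the Hessian.

PROPOSITION 2. *If $f\in\mathcal R_1$ and $\max_{\partial Q}|f|<\|f\|/2$, then $\int f^2d\sigma\ge c\|f\|^2$.*

Proof. We may assume that $\|f\|=\max f=1$. Put $\varepsilon^2=\int f^2d\sigma$. Every $G\in\mathcal R_r$ can be written uniquely as $G=R\langle a,u\rangle$ with $a\in\mathbf R^N$. Set $[G]=|a|$. Since $|u|=1$ and $\Gamma=I$,

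$$|G|\le[G]\,R,\qquad [G]^2=\int(G/R)^2d\sigma .$$

Consequently

$$\mathcal N(G)\le N[G],\qquad [fG]\le\varepsilon[G]\quad\text{whenever } fG\in\mathcal R_r. \tag{4.7}$$

Hölder's inequality in $t$ also gives

$$[G]^2\le[G]^{7/4}\int|G/R|^{1/4}d\sigma\le[G]^{7/4}\mathcal N(G)^{1/4}N^{3/4},$$

so that $[G]\le N^3\mathcal N(G)$.

Take $G$ from Proposition 1 and put $j=r-8=\lceil\ln d\rceil$. The functions $G,fG,\dots,f^jG$ all belong to $\mathcal R_r$. Using (4.7) repeatedly, we get

$$2^{-j}d^{-C}\le\mathcal N(f^jG)\le N\varepsilon^j[G]\le N^4\varepsilon^jd^C .$$

Since $N\le d^C$ and $d\le e^j$, taking $j$-th roots gives $\varepsilon\ge c$. ∎

We can now state the main result. Let $p_1,\dots,p_4$ be the restrictions of $p$ to the edges of $Q$, let $\Phi$ be as in Theorem 1, and put

$$F(p)=F_0(p)+r\sum_{i=1}^4\Phi(p_i). \tag{4.8}$$

THEOREM 2. *There is an absolute constant $\gamma$ such that, for every $d\ge2$, the function $\gamma rF$ is a homogeneous self-concordant barrier for $K_d$ with parameter*

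$$\nu=\gamma r^2\big((rd+1)^2+4(d+1)\big)=O(d^2\ln^4d).$$

Proof. All terms of (4.8) are smooth and convex. Theorem 1 and the third fact after Definition 1 show that $\Phi''(p_i)[h_i,h_i]$ is at least the maximum of $f^2$ on the $i$-th edge. If $\max_{\partial Q}|f|\ge\|f\|/2$, we use this bound. Otherwise we use (4.6) and Proposition 2. In both cases

$$F''\ge cr\|f\|^2. \tag{4.9}$$

Now (4.6) gives $|F_0'''|\le C\sqrt r\,(F'')^{3/2}$. For each edge, $r|\Phi'''|\le2(r\Phi'')^{3/2}\le2(F'')^{3/2}$. Hence $|F'''|\le2\sqrt{\gamma r}\,(F'')^{3/2}$ for a suitable absolute integer $\gamma$. This is the required inequality for $\gamma rF$.

The identity $\Psi(sp,s^rA)=\Psi(p,A)-rN\ln s$ and Theorem 1 give the homogeneity and the value of $\nu$.

Finally, let $\bar p$ be a boundary point of $K_d$, let $p$ be an interior point, and put $h=\bar p-p$. At a zero of $\bar p$ we have $|h/(p+\tau h)|=1/(1-\tau)$. By (4.9), the second derivative of $F(p+\tau h)$ is at least $c(1-\tau)^{-2}$, so $F(p+\tau h)\to\infty$ as $\tau\to1$. If $F$ were bounded above along some sequence tending to $\bar p$, convexity and continuity would bound it on this segment. Hence $F$ tends to $+\infty$ at $\bar p$. ∎

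Composing with the linear maps of Section 2 and adding, we arrive at the following result.

THEOREM 3. *Let $d\ge2$. If $d$ is even, the cone of nonnegative ternary forms of degree $d$ has a homogeneous self-concordant barrier with parameter at most $Cd^2\ln^4d$. If $X$ is covered by $m$ rational patches of degree $e$, then $K_d(X)$ has one with parameter at most $Cm(ed)^2\ln^4(ed)$. These barriers are sums of three, respectively $m$, barriers from Theorem 2.*

By Lemma 1, the dependence on $d$ is optimal up to $O(\ln^4d)$ for the square, for ternary forms, and for every fixed two-dimensional $X$ of this kind.

## 5. Evaluation of barriers

The minimum in (1.2) can be found by a fixed-point iteration, similar to the one used for Lewis weights in [2].

LEMMA 5. *Let $g(A)=\Psi(p,A)-F_0(p)$ and $A_+=\Gamma^{-1/2}A$. Then*

$$g(A_+)\le g(A)-c\min\{g(A),1\}.$$

*If $g(A)\le c$, then $A=e^SA_*$ for a minimizer $A_*$ and a symmetric $S$ with $\|S\|^2\le Cg(A)$.*

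Proof. By the inequality between the geometric and arithmetic means,

$$\mathcal N\Big(\frac{|A_+v|}{p^r}\Big)=\int\prod_{i=1}^4|\Gamma^{-1/2}u(x_i,t)|^{1/4}d\omega\le\int|\Gamma^{-1/2}u|\,d\sigma\le\frac{\mathrm{tr}\,\Gamma+N}{2}.$$

Hence, with $\delta=\|\Gamma-I\|$,

$$g(A)-g(A_+)\ge\tfrac12(\mathrm{tr}\,\Gamma-N-\ln\det\Gamma)\ge c\min\{\delta^2,1\}.$$

This suffices if $\delta>1/224$. Otherwise take $h=0$ and any $S$ with $\|S\|=1$. Then $\psi'(0)\ge-\delta$ by (4.1) and $\psi''(0)\ge1/8$ by (4.5). Inequality (4.3) holds at every $\tau$, so $\psi''\ge1/16$ on $[0,1/14]$. Thus $\psi'(1/14)\ge0$, and by convexity $\psi(\tau)\ge\psi(0)-8\delta^2$ for all $\tau\ge0$. Therefore $g(A)\le8\delta^2$, which proves the first claim. The same lower bound for $\psi''$, on curves starting at a minimizer, proves the second. ∎

Put $w=|Av|^2$. The entries of $\Gamma$, and the coefficients of (4.1) and (4.4) as forms in $(h,S)$, are linear combinations of integrals

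$$\int_0^1U_1(t)U_2(t)U_3(t)U_4(t)\,dt,\qquad U_i(t)=\int_0^1g_i\,w^{a_i}p^{b_i}\,dx, \tag{5.1}$$

where the $g_i$ are polynomials and $a_i,b_i$ are rational. Below, $\Lambda$ denotes a quantity bounded by a polynomial in the size parameters of the statement. It may change from line to line.

LEMMA 6. *Suppose that the polynomials in (5.1) have rational coefficients, that all degrees, bit lengths and $|a_i|,|b_i|$ are at most $L$, and that $w,p\ge2^{-L}$ on $Q$. Then (5.1) can be computed deterministically, with error $2^{-L}$, in time polynomial in $L$.*

Proof. Let $P$ be the squarefree part of $x(1-x)wp$ over $\mathbf Q(t)$, with denominators cleared. Let $Z\subset\mathbf C$ consist of the zeros of its discriminant in $x$ and of the leading coefficients in $x$ of $P,w,p$. These are nonzero polynomials in $t$ of size at most $\Lambda$. Put $\delta(t)=\min\{1,\mathrm{dist}(t,Z)\}$. The integrand of (5.1) is at most $2^\Lambda$ in modulus. So, with a larger $\Lambda$, we may discard the $t$ with $\delta(t)<2^{-\Lambda}$.

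Let $t_0$ be a remaining point. On the disc $|t-t_0|<\delta(t_0)/2$, the roots $z_j(t)$ of $P$ are holomorphic. The discriminant and the leading coefficients lie between $2^{-\Lambda}$ and $2^\Lambda$ in modulus there, and hence so do the differences $z_j-z_k$, $j\neq k$. By the gradient estimate for harmonic functions, the logarithmic derivatives of these differences are at most $\Lambda/\delta(t_0)$ on the disc of half the radius.

Thus, on a disc of radius $\delta(t_0)/\Lambda$, the displacement $z_j(t_0)\mapsto z_j(t)-z_j(t_0)$ has Lipschitz constant below any prescribed absolute constant. Whitney's linear extension operator increases Lipschitz constants in the plane by at most an absolute factor [12, Chapter VI]. It gives a $\frac12$-Lipschitz extension $\zeta_t$, holomorphic in $t$, with $\zeta_t(0)=\zeta_t(1)=0$.

Integrate in $U_i$ along the path $x+\zeta_t(x)$. Each factor $x+\zeta_t(x)-z_j(t)$ differs from $x-z_j(t_0)$ by a relative error at most $1/2$. The resulting integral is therefore holomorphic and bounded by $2^\Lambda$ on this disc. By Cauchy's theorem it equals $U_i$ for real $t$ near $t_0$, so it is the analytic continuation of $U_i$.

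Since $\int dt/\delta(t)\le\Lambda$ over the remaining set, we can cut that set into $\Lambda$ intervals, each shorter than a quarter of the radius of the disc at its midpoint. On each interval, Gaussian quadrature with $\Lambda$ nodes gives the required accuracy. At a fixed node $t$, the roots of $wp$ are at distance at least $2^{-\Lambda}$ from $[0,1]$, so the same subdivision and quadrature in $x$ compute $U_i(t)$. All roots and nodes can be approximated to $\Lambda$ digits in polynomial time. ∎

THEOREM 4. *Let $p\in V_d$ have rational coefficients of bit length at most $L$, and let $p\ge2^{-L}$ on $Q$. Then the value, gradient and Hessian of (4.8) can be computed deterministically, with error $2^{-L}$, in time polynomial in $d$ and $L$.*

Proof. Apply Lemma 2 in both variables. Since the coefficients of a polynomial in $V_{rd}$ are at most $2^\Lambda$ times its maximum norm, we get

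$$2^{-\Lambda}\|A\|\le\mathcal N(R)\le2^\Lambda\|A\| .$$

Hence $F_0(p)\ge-\Lambda$, and a starting matrix $2^{-\Lambda}I$ has $\Psi\le\Lambda$. Every $A$ with $\Psi\le\Lambda$ satisfies $\|A^{\pm1}\|\le2^\Lambda$. The same bound holds for $\Gamma^{\pm1}$, because $\Gamma^{-1/2}=A_+A^{-1}$.

By Lemma 6, each step of the iteration can therefore be performed with rational matrices of polynomial bit length, and with an error in $\Psi$ below any prescribed $2^{-\Lambda}$. By Lemma 5, polynomially many steps give $A=e^SA_*$ with $\|S\|$ below any prescribed $2^{-\Lambda}$. Replacing $A_*$ by $A$ changes $u$ and $\ln R$ by $O(\|S\|)$.

At $A_*$ we have $F_0'(p)[h]=-r\int f\,d\sigma$. The Hessian is the minimum of (4.4) over $S$, since $\psi(\tau)\ge F_0(p+\tau h)$ for all $S$, with second-order contact for the $S$ found in Section 4. It is thus a Schur complement with respect to a block that is at least $I/4$, by (4.5). Lemma 6 computes all these quantities to the required accuracy.

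The edge terms involve only the one-dimensional integrals of Theorem 1 and their derivatives in $p$. The characteristic function is homogeneous, decreases as $p_i$ increases, and at $p_i=1$ is a nonzero rational number of polynomial bit length. So the Pfaffians are at least $2^{-\Lambda}$ in modulus, and polynomial precision suffices here as well. ∎

REMARK 1. *Theorem 4 applies term by term to the barriers of Theorem 3, provided that the patches have rational coefficients.*

REMARK 2. *Consider a linear objective on an affine section of $K_d$, or of the cone of nonnegative ternary forms. Started near the central path, the short-step method of [8] multiplies the duality gap by $\varepsilon$ in $O(d\ln^2d\,\ln(1/\varepsilon))$ Newton steps. The Legendre transform gives barriers with the same parameters for the dual cones of truncated moment sequences [8, Section 2.4].*

REMARK 3. *We do not know whether the factor $\ln^4d$ can be removed, or whether a similar construction works in three or more variables. The proof of Proposition 1 uses Markov's inequality on the segments $T(t)$. With a third variable, this argument would need a substitute on arcs of algebraic curves whose degree grows with $d$.*
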